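\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\pr{\mathrm{pr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\sd{\mathrm{sd}}
\def\KL{\mathrm{KL}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf How many incomplete predictive covariates are needed for an efficiency gain under unrestricted missingness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-confounding predictive covariates can improve the precision of an estimated average treatment effect, and Luo et al.\ (2024) recommend imputing and using them even when they are heavily missing. We study when this gain survives if confidence bounds must be valid under every missingness mechanism. We assume bounded outcomes, strict overlap, a known or correctly specified logistic propensity score, and finitely valued predictive covariates whose number $d$ may grow with the sample size $n$.

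Suppose first that the covariates happen to be missing independently and completely at random, at rates $p_j$ bounded away from zero. Put $B=-\sum_{j:p_j<1/2}\log\{4p_j(1-p_j)\}$. If $B\le(1-\varepsilon)\log n$, no valid procedure gains any first-order precision, whatever the distribution of the covariates and the outcome. When all rates are at least one half, this holds for every $d$. The threshold is sharp: if $B-\log n\to\infty$, some distributions allow the whole complete-data gain.

Suppose next that the covariates are independent repeated measurements of a latent variable. Under positivity conditions, the efficiency bound is a step function of $d/\log n$. We determine it away from its finitely many jumps and attain it by worst-case imputation. If the possible measurement distributions form a connected set, no number of measurements helps.
\end{abstract}

\section{Introduction}

A baseline variable that predicts the outcome but plays no part in treatment selection is not needed to identify the average treatment effect (ATE). Its value lies in the precision that it adds. Such variables are often incomplete. In the right heart catheterization (RHC) data analysed by \citet{luo}, three of them are missing for 79\%, 75\% and 53\% of the patients. In an observational study, whether a value was recorded may well depend on the treatment, on the outcome and on the value itself.

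With complete data, the benefit of predictive covariates is well established \citep{hahn04,lunceford}. Building on \citet{cao}, \citet{luo} construct a doubly robust (DR) estimator whose asymptotic variance cannot increase when they are added, provided that the propensity score is correct. They deal with missing values by imputation and leave the choice of imputation method open. Their theory treats the imputed covariates as conditionally independent of treatment. This is implicitly a restriction on the missingness mechanism, since it does not follow from the same property of the underlying covariates. For randomized experiments, \citet{zhao} obtain gains from incomplete covariates under the explicit condition that treatment does not affect missingness, and they also discuss its failure; see also \citet{song}. We ask how far such gains extend when nothing is assumed about the mechanism.

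Unrestricted missingness is usually studied in problems where it obstructs identification. Examples are the worst-case bounds of \citet{horowitz} and the minimax theory of \citet{ma24,ma26}. In the related setting of corrupted entries, \citet{liu} show that redundancy among coordinates helps in estimating a mean. In our problem the ATE is always identified and root-$n$ estimable, so the question concerns the efficiency constant. To our knowledge, these literatures do not say how much redundancy is needed before that constant improves.

We give three results, under the assumptions in Section~\ref{sec:setup}. The first two take the data to be missing completely at random, although the analyst may not rely on this. Theorem~\ref{thm:pattern} gives a condition on the distribution of missingness patterns under which no gain is possible, with the best constant. Theorem~\ref{thm:logn} turns it into a sharp threshold for independently missing covariates. A covariate with missing rate $p$, bounded away from zero, contributes $-\log\{4p(1-p)\}$ if $p<1/2$ and nothing otherwise, and the contributions must add up to about $\log n$. Theorem~\ref{thm:stairs} gives the efficiency bound for repeated measurements of a latent prognostic variable. It shows that the whole gain can survive even when no record is complete, but only if the latent variable falls into separated classes.

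Several of our tools are borrowed. The performance criterion is that of \citet{ak18}. The reduction to a convex bias--variance problem follows \citet{donoho} and \citet{ak21}, and the penalty that appears in it is a hypergraph total variation \citep{hein}. The optimality of weighted majorities among intersecting families, which underlies Theorem~\ref{thm:logn}, is known from work on replicated databases \citep{spasojevic,peleg}.

Section~\ref{sec:setup} describes the model. Sections~\ref{sec:general} and~\ref{sec:latent} treat arbitrary covariates and repeated measurements. Section~\ref{sec:app} evaluates the bound at the RHC missing rates, and Section~\ref{sec:dis} discusses limitations. Proofs are in the supplementary material.

\section{Set up}\label{sec:setup}

\subsection{Notation and assumptions}

Each of $n$ independent and identically distributed units has confounders $X$, a binary treatment $Z$, potential outcomes $Y_0,Y_1$ and predictive covariates $W=(W_1,\ldots,W_d)$. The variable $X$ takes values in a standard Borel space and includes any covariates that are always recorded. Each $W_j$ takes values in a finite set. Write $Y=Y_Z$, $\tau=\E(Y_1-Y_0)$ and $e=e(X)=\pr(Z=1\mid X)$.

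\begin{assumption}\label{as:1}
(i) $Z\indep(W,Y_0,Y_1)\mid X$; (ii) $\eta\le e(X)\le1-\eta$ for a constant $\eta>0$; (iii) $|Y_0|\le1$ and $|Y_1|\le1$.
\end{assumption}

Part (i) is the condition that \citet{luo} impose on predictive covariates. Limits are taken as $n\to\infty$ with $\eta$ fixed. Unless stated otherwise, the law of the data, the dimension $d$ and the sample spaces may all change with $n$.

Let $A=Z/e-(1-Z)/(1-e)$. The DR estimator with the true propensity score and working regressions $Q_0,Q_1$ is the sample mean of $A(Y-h)$, where $h=(1-e)Q_1+eQ_0$. Put $\sigma^2(h)=\var\{A(Y-h)\}$. For any variable $T$ with $Z\indep(T,Y_0,Y_1)\mid X$, define
\[
m_T=\E\{(1-e)Y_1+eY_0\mid X,T\},\qquad \sigma_T=\sigma(m_T).
\]
We write $m_X$ and $\sigma_X$ when $T$ is constant. For bounded functions $h$ and $k$ of $(X,T)$, conditioning on $(X,T,Y_0,Y_1)$ gives $\E(Ak)=0$ and
\begin{equation}\label{eq:id}
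\cov\{A(Y-h),Ak\}=\E\left\{\frac{(m_T-h)k}{e(1-e)}\right\},\qquad
\sigma^2(h)=\sigma_T^2+\E\left\{\frac{(h-m_T)^2}{e(1-e)}\right\}.
\end{equation}
Thus $\sigma_T^2$ is the efficiency bound of \citet{hahn98} for the adjustment set $(X,T)$. With complete data, the largest possible gain from $W$ is the reduction from $\sigma_X$ to $\sigma_W$.

\subsection{Incorporating incomplete predictive covariates}

The \emph{pattern} $R\subseteq\{1,\ldots,d\}$ is the set of recorded coordinates. The \emph{record} $V$ has $V_j=W_j$ for $j\in R$ and $V_j=*$ otherwise. We observe $(X,V,Z,Y)$. A vector $w$ \emph{completes} a record $v$ if it agrees with all recorded entries of $v$. Two records are \emph{compatible} if they have a common completion.

Let $\mathcal P$ consist of all laws of $(X,W,Z,Y_0,Y_1,R)$ that satisfy Assumption~\ref{as:1} with a given propensity score. It leaves $R$ unrestricted. Ordinary imputation is not valid on $\mathcal P$. For example, let $e=1/2$, let $W=Y_0=Y_1$ be a fair random sign, and hide $W$ exactly when $Z=W=1$. If hidden values are replaced by independent fair signs, the DR estimator with $h(w)=w$ has mean $1/2$, whereas $\tau=0$.

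We require validity on all of $\mathcal P$, but we measure precision at the laws where imputation is harmless.

\begin{assumption}\label{as:2}
At the law where precision is evaluated, $Z\indep(W,R,Y_0,Y_1)\mid X$.
\end{assumption}

An analyst who knew Assumption~\ref{as:2} could adjust for $V$ as for any complete covariate. Our bounds describe what can be achieved without that knowledge.

\subsection{Efficiency criterion}

Fix $\alpha\in(0,1/2]$ and $\beta\in[1/2,1)$ such that $\kappa=z_{1-\alpha}+z_\beta>0$, where $z_u=\Phi^{-1}(u)$ is a standard normal quantile. A lower confidence bound $L_n$ is \emph{honest} if
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\{L_n>\tau(P)\}\le\alpha .
\]
Its \emph{margin} $M_n$ at a law $P$ is the $\beta$-quantile of $\sqrt n(\tau-L_n)$. A Wald bound with asymptotic standard deviation $\sigma$ has limiting margin $\kappa\sigma$. Hence $\kappa\sigma_X$ represents no gain from $W$, and $\kappa\sigma_W$ represents the whole gain. Upper confidence bounds are handled by changing the sign of $Y$.

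The choice $\alpha=1/2$ covers point estimators that are asymptotically median unbiased, uniformly on $\mathcal P$. If such an estimator is asymptotically centred normal at $P$, a lower bound $\kappa\sigma$ on the margin means that its asymptotic variance is at least $\sigma^2$.

\section{Efficiency limits with arbitrary covariates}\label{sec:general}

\subsection{General strategies}

We first reduce the problem to an optimization over working models, with errors that do not depend on $d$. A \emph{score} is a measurable function $h(x,w)$ with values in $[-1,1]$. Let $h^1(x,v)$ and $h^0(x,v)$ be its maximum and minimum over the completions of $v$. Define
\begin{equation}\label{eq:gamma}
b(h)=\E\{h^1(X,V)-h^0(X,V)\},\quad J_n(h)=\kappa\sigma(h)+\sqrt n\,b(h),\quad \Gamma_n=\inf_hJ_n(h).
\end{equation}
By \eqref{eq:id} and $b(m_X)=0$, we have $\kappa\sigma_W\le\Gamma_n\le\kappa\sigma_X\le\kappa/\eta$.

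\begin{lemma}\label{lem:lower}
Along any sequence of laws satisfying Assumptions~\ref{as:1} and~\ref{as:2}, every honest lower confidence bound has $M_n\ge\Gamma_n-o(1)$.
\end{lemma}

The lemma covers all procedures, including those that use the true propensity score and any form of imputation. To attain it, impute each treated record so as to maximize the score and each control record so as to minimize it. This gives
\[
\psi_h=A\{Y-h^Z(X,V)\}\le A\{Y-h(X,W)\},
\]
so $\E\psi_h\le\tau$ under every law in $\mathcal P$.

Let $\mathcal H_n$ be a finite set of scores that contains zero and has $\log|\mathcal H_n|=o(\sqrt n)$. Set aside a pilot sample of size $n_0=o(n)$, with $\sqrt n\log(n|\mathcal H_n|)/n_0\to0$. Let $\hat h$ minimize over $\mathcal H_n$ the pilot version of $J_n(h)$. In that version, $\sigma(h)$ is replaced by the sample standard deviation of $\psi_h$, and $b(h)$ by the sample mean of $h^1-h^0$. Let $\hat\tau$ and $\hat\sigma$ be the mean and standard deviation of $\psi_{\hat h}$ over the remaining $n_1=n-n_0$ units, and put
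\begin{equation}\label{eq:L}
\hat L_n=\hat\tau-(z_{1-\alpha}\hat\sigma+n^{-1/8})/\sqrt{n_1}.
\end{equation}

\begin{lemma}\label{lem:upper}
The bound $\hat L_n$ is honest. Along any sequence of laws satisfying Assumptions~\ref{as:1} and~\ref{as:2}, its margin is at most $\min_{h\in\mathcal H_n}J_n(h)+o(1)$.

Both conclusions remain true if $e$ is estimated by maximum likelihood, separately in each subsample, in a correct model $e(x)=\mathrm{expit}\{\gamma^\T\phi(x)\}$ of fixed dimension. In that case we restrict attention to laws with fixed upper bounds on $\|\gamma\|$ and $\|\phi(X)\|$ and a fixed positive lower bound on the eigenvalues of $\E(\phi\phi^\T)$.
\end{lemma}

Including a near-minimizer of $J_n$ in $\mathcal H_n$ shows that $\Gamma_n$ is the optimal margin, up to $o(1)$. The least favourable law in Lemma~\ref{lem:lower} has the same propensity score as the true law, and its observed-data density ratio tends uniformly to one. The lower bound therefore also holds in the logistic model, at laws that meet the eigenvalue bound with a fixed slack. It remains to evaluate $\Gamma_n$.

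\subsection{Comparative analysis when missingness is completely at random}

Suppose that $R$ has law $\mu$ and is independent of $(X,W,Z,Y_0,Y_1)$. Two families of patterns $\mathcal F_0,\mathcal F_1$ are \emph{cross-intersecting} if every member of one shares a coordinate with every member of the other. Define
\[
\nu=\min\{\mu(\mathcal F_0^c)+\mu(\mathcal F_1^c):\ \mathcal F_0,\mathcal F_1\text{ cross-intersecting}\}.
\]
Thus $\nu$ is the total fraction of the two arms that must be discarded before every treated record overlaps every control record. Discarding one arm shows that $\nu\le1$.

For sharpness we use the \emph{replicate law} with parameter $\rho\in(0,1)$. Under this law $X$ is constant, $e=1/2$, and all the $W_j\in\{-1,1\}$ equal one fair random sign $U$. The outcomes satisfy $Y_0=Y_1\in\{-1,1\}$ and $\E(Y\mid U)=\rho U$. Then $\sigma_X=2$ and $\sigma_W=2(1-\rho^2)^{1/2}$.

\begin{theorem}\label{thm:pattern}
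Suppose that Assumption~\ref{as:1} holds and $R$ is independent of $(X,W,Z,Y_0,Y_1)$.
\begin{itemize}
\item[(i)] We have $\Gamma_n=\kappa\sigma_X$ whenever
\begin{equation}\label{eq:nogain}
\sqrt n\,\nu\,\sigma_X\ \ge\ \kappa\left\|\frac{m_W-m_X}{e(1-e)}\right\|_\infty .
\end{equation}
In particular, if $\sqrt n\,\nu\to\infty$, then $\Gamma_n=\kappa\sigma_X+o(1)$ uniformly over the laws of $(X,W,Z,Y_0,Y_1)$.
\item[(ii)] For every $\mu$ with $\nu<1$, the replicate law has
\[
\Gamma_n=2\kappa\left[\xi\rho+\{(1-\xi^2)(1-\rho^2)\}^{1/2}\right],\qquad \xi=\min\{\rho,\sqrt n\,\nu/(2\kappa)\}.
\]
For this law, $\Gamma_n<\kappa\sigma_X$ exactly when \eqref{eq:nogain} fails, and $\Gamma_n\to\kappa\sigma_W$ if $\sqrt n\,\nu\to0$.
\end{itemize}
\end{theorem}

For one covariate with missing rate $p$, we have $\nu=\min(2p,1)$. The gain is then lost once many more than $\sqrt n$ values are missing. The next theorem says how many covariates are needed when the missing rates do not vanish.

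\begin{theorem}\label{thm:logn}
In the setting of Theorem~\ref{thm:pattern}, let the coordinates be missing independently, with probabilities $p_j\ge p_0$ for a constant $p_0>0$. Put
\[
B=-\sum_{j:\,p_j<1/2}\log\{4p_j(1-p_j)\}.
\]
\begin{itemize}
\item[(i)] If $B\le(1-\varepsilon)\log n$ for some fixed $\varepsilon>0$, then every honest bound has $M_n\ge\kappa\sigma_X-o(1)$, along every sequence of laws of $(X,W,Z,Y_0,Y_1)$ satisfying Assumption~\ref{as:1}.
\item[(ii)] If $B-\log n\to\infty$, then some honest bound has $M_n\to\kappa\sigma_W$ at the replicate law.
\end{itemize}
\end{theorem}

With a common rate $p<1/2$, the threshold is
\[
d=\frac{\log n}{-\log\{4p(1-p)\}}.
\]
With $p\ge1/2$ there is no gain in any dimension. Part (i) allows any number of levels for each covariate, any dependence among the covariates, and perfect prediction of the outcome.

\section{Efficiency limits with repeated measurements}\label{sec:latent}

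\subsection{General strategies}

Theorem~\ref{thm:logn} identifies the best case over covariate distributions. We now evaluate the bound for a given distribution, in which the covariates are noisy measurements of a latent prognostic variable $U$. The latent variable may be discrete or continuous. Missingness may depend on it and on the missing value.

\begin{assumption}\label{as:3}
At the law where precision is evaluated, the following hold.
\begin{itemize}
\item[(i)] The law of $(X,U,Z,Y_0,Y_1)$ does not change with $n$, and $Z\indep(U,Y_0,Y_1)\mid X$. The law of $(X,U)$ has a density, bounded away from zero, with respect to the product of its marginals.
\item[(ii)] The $W_j$ take values in one fixed finite set $\mathcal W$. Given $(X,U,Z,Y_0,Y_1)$, the pairs $(W_j,V_j)$ are independent, with a common law that depends only on $U$ and not on $n$.
\item[(iii)] Let $g_U$ be the law of $V_j$ given $U$. The support $\mathcal G$ of the random probability vector $g_U$ contains only strictly positive distributions on $\mathcal W\cup\{*\}$.
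\end{itemize}
\end{assumption}

Assumption~\ref{as:3} implies Assumption~\ref{as:2}. Honesty is still required on all of $\mathcal P$, where no latent structure need exist.

Call two distributions $t,t'$ on $\mathcal W\cup\{*\}$ \emph{compatible} if $\sum_{a\in\mathcal W}\max\{t(a),t'(a)\}\le1$. This means that both can be obtained by erasure from a single distribution on $\mathcal W$. With $\KL$ denoting Kullback--Leibler divergence, define
\begin{equation}\label{eq:I}
I(g,g')=\min_{t,t'\text{ compatible}}\ \max\{\KL(t\,\|\,g),\KL(t'\,\|\,g')\}.
\end{equation}
This is a finite-dimensional convex program. For $\lambda\ge0$, \emph{link} $g,g'\in\mathcal G$ when $2\lambda I(g,g')<1$. Chains of links partition $\mathcal G$ into classes. Let $C(\lambda)$ be the class containing $g_U$.

Since $\sum_{a\in\mathcal W}\max\{t(a),t'(a)\}\le1-t(*)+\|t-t'\|_1$,
\begin{equation}\label{eq:near}
\|t-t'\|_1\le t(*)\quad\text{implies that $t$ and $t'$ are compatible.}
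\end{equation}
The set $\mathcal G$ is compact, so $p_*=\min_{g\in\mathcal G}g(*)>0$, and points within distance $p_*$ are always linked. The number of classes is therefore bounded in $\lambda$. The partition becomes finer as $\lambda$ grows, so it is locally constant except at finitely many values, which we call \emph{critical}.

\subsection{Comparative analysis when the number of measurements grows}

\begin{theorem}\label{thm:stairs}
Suppose that Assumptions~\ref{as:1} and~\ref{as:3} hold.
\begin{itemize}
\item[(i)] If $d/\log n\to\lambda\in[0,\infty)$ and $\lambda$ is not critical, then $\Gamma_n\to\kappa\sigma_{C(\lambda)}$.
\item[(ii)] If, in addition, $X$ takes finitely many values, then the margin of \eqref{eq:L} converges to this limit for a choice of $\mathcal H_n$ that depends only on $n$, $d$ and the sample spaces.
\item[(iii)] If $\mathcal G$ is connected, then $\Gamma_n\to\kappa\sigma_X$ for every sequence of dimensions $d$.
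\end{itemize}
\end{theorem}

The incomplete measurements are thus worth exactly as much as one complete categorical covariate, the class $C(\lambda)$. As $d\to\infty$ the record determines $g_U$ consistently, but none of the variation within a class can be used. Part (iii) applies, for instance, when $U$ has a compact interval as its support and $g_u$ is continuous in $u$.

\begin{example}
Let $U$ be a random sign. Each measurement is missing with probability $p\in(0,1)$ and, independently, has the wrong sign with probability $q\in(0,1/2)$. Let $\pi=(1-p)(1-q)$ be the probability that it is recorded and correct.

If $\pi\le1/2$, then $g_1$ and $g_{-1}$ are compatible and $I(g_1,g_{-1})=0$. Suppose that $\pi>1/2$. Any compatible pair has $t(1)\le1/2$ or $t'(-1)\le1/2$. By the data processing inequality,
\[
I(g_1,g_{-1})\ge-\tfrac12\log\{4\pi(1-\pi)\}.
\]
Equality is attained by putting mass $1/2$ on the correct sign and rescaling the other two masses. The only critical value is therefore $\lambda^*=-1/\log\{4\pi(1-\pi)\}$. There is no gain for $\lambda<\lambda^*$, and the whole gain from knowing $U$ is available for $\lambda>\lambda^*$. For $p=0.1$ and $q=0.05$, $\lambda^*\approx1.43$. If also $\lambda>-1/\log(1-p)$, then with probability tending to one the sample contains no complete record.
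\end{example}

\section{Application}\label{sec:app}

The three incomplete RHC covariates have recording rates $\pi_j=0.21$, $0.25$ and $0.47$, and $n=5735$ \citep{luo}. These rates satisfy $\max_j\pi_j\le1/2$ and $\sum_j\pi_j\le1$, which forces $\nu=1$ whatever the dependence among the missingness indicators.

To see this, we show that $\mu(\mathcal F_0)+\mu(\mathcal F_1)\le1$ for cross-intersecting families. This is clear if either family is empty. Otherwise neither contains the empty pattern. If both contain a singleton $\{j\}$, then all their members contain $j$ and the sum is at most $2\pi_j$. If not, each pattern $r$ lies in at most $|r|$ of the two families, and the sum is at most $\E|R|=\sum_j\pi_j$.

Take the missingness to be completely at random, with $\alpha=0.025$ and $\beta=1/2$. Then $\sqrt n\,\nu/\kappa>38$. To indicate the scale, suppose that $e=1/2$, so that $\sigma_X^2\ge4\E\{\var(Y\mid X,Z)\}$. Condition \eqref{eq:nogain} then holds unless some covariate value moves the predicted outcome by more than 19 residual standard deviations. This calculation evaluates an asymptotic bound and is not a reanalysis of the data. It indicates that any gain from these three covariates rests on an assumption about why they are missing.

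\section{Discussion}\label{sec:dis}

Non-confounding covariates can be missing in any way without affecting identification of the ATE. Their contribution to precision is much more fragile. In the settings studied here, with nonvanishing missing rates, retaining it without assumptions on the mechanism takes at least of order $\log n$ covariates. This does not contradict the theorems of \citet{luo}, which concern covariates that remain conditionally independent of treatment after imputation. It shows how far that condition can be removed.

Several questions remain. Like the variance comparisons of \citet{luo}, our results require a correct propensity score, and we do not claim that \eqref{eq:L} is doubly robust. The bounds in Section~\ref{sec:general} are uniform in the number of levels of $W$, but we have not treated continuous $W$ or unbounded outcomes. Theorem~\ref{thm:stairs} does not describe the transition at a critical value of $\lambda$.

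\begin{thebibliography}{99}
\bibitem[Armstrong and Koles\'ar(2018)]{ak18} Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.
\bibitem[Armstrong and Koles\'ar(2021)]{ak21} Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12, 77--108.
\bibitem[Cao et~al.(2009)]{cao} Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika}, 96, 723--734.
\bibitem[Cover and Thomas(2006)]{cover} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
\bibitem[Hahn(1998)]{hahn98} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 315--331.
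\bibitem[Hahn(2004)]{hahn04} Hahn, J. (2004). Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86, 73--76.
\bibitem[Hein et~al.(2013)]{hein} Hein, M., Setzer, S., Jost, L. and Rangapuram, S. S. (2013). The total variation on hypergraphs: learning on hypergraphs revisited. \emph{Advances in Neural Information Processing Systems}, 26.
\bibitem[Horowitz and Manski(2000)]{horowitz} Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{Journal of the American Statistical Association}, 95, 77--84.
\bibitem[Liu et~al.(2021)]{liu} Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{International Conference on Machine Learning}.
\bibitem[Lunceford and Davidian(2004)]{lunceford} Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine}, 23, 2937--2960.
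\bibitem[Luo et~al.(2024)]{luo} Luo, S., Shi, M., Li, W., Wang, X. and Geng, Z. (2024). Efficiency-improved doubly robust estimation with non-confounding predictive covariates. arXiv:2402.14438.
\bibitem[Ma et~al.(2024)]{ma24} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\bibitem[Ma et~al.(2026)]{ma26} Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
\bibitem[Peleg and Wool(1995)]{peleg} Peleg, D. and Wool, A. (1995). The availability of quorum systems. \emph{Information and Computation}, 123, 210--223.
\bibitem[Song et~al.(2023)]{song} Song, Y., Hughes, J. P. and Ye, T. (2023). Adjusting for incomplete baseline covariates in randomized controlled trials: a cross-world imputation framework. arXiv:2302.01269.
\bibitem[Spasojevic and Berman(1994)]{spasojevic} Spasojevic, M. and Berman, P. (1994). Voting as the optimal static pessimistic scheme for managing replicated data. \emph{IEEE Transactions on Parallel and Distributed Systems}, 5, 64--73.
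\bibitem[Strassen(1965)]{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 423--439.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhao and Ding(2021)]{zhao} Zhao, A. and Ding, P. (2021). To adjust or not to adjust? Estimating the average treatment effect in randomized experiments with missing covariates. arXiv:2108.00152.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Below, $K$ denotes a finite constant that does not depend on $n$ or $d$ and may change from line to line.

\section{The proof of Lemma~\ref{lem:lower}}

Let $P$ be the observed-data law at sample size $n$. Fix $\varepsilon\in(0,1)$ and $\kappa'\in(0,\kappa)$. We construct a law in $\mathcal P$ that is hard to distinguish from $P$ and has a smaller ATE.

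\subsection{An auxiliary minimization}

Let $\mathcal K$ be the convex cone of bounded measurable pairs $k=(k_0,k_1)$ such that $k_1(x,v)\ge k_0(x,v')$ for all compatible records $v,v'$. Put $\chi_k=A\{Y-k_Z(X,V)\}$. By Assumption~\ref{as:2}, and because a record is compatible with itself,
\[
a(k):=\E\{Ak_Z(X,V)\}=\E\{k_1(X,V)-k_0(X,V)\}\ge0 .
\]
Consider the convex function
\[
F(k)=\kappa'\{\var(\chi_k)+\varepsilon^2\}^{1/2}+\sqrt n\,a(k).
\]
If $F(k)\le F(0)$, then $a(k)\le K/\sqrt n$. For large $n$, the mean $c=\E\chi_k=\tau-a(k)$ then satisfies $|c|\le3$. Now $\chi_k-c=A(Y-c/A-k_Z)$, and $|Y-c/A|\le4$ because $|A|\ge1$. Truncating $k_0,k_1$ to $[-4,4]$ therefore does not increase $\E(\chi_k-c)^2$ with $c$ held fixed, and hence does not increase the variance. It also preserves membership in $\mathcal K$ and does not increase $a(k)$.

We may thus minimize over pairs bounded by $4$. These form a closed, bounded, convex subset of a finite product of copies of $L^2(P_X)$, on which $F$ is continuous and convex. Hence $F$ has a minimizer $k^*$ over $\mathcal K$ with $|k^*_z|\le4$. Write
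\[
\chi^*=\chi_{k^*},\qquad \varsigma=\{\var(\chi^*)+\varepsilon^2\}^{1/2},\qquad s=(\chi^*-\E\chi^*)/\varsigma .
\]
Then $\E s=0$, $\E s^2\le1$ and $|s|\le10/(\eta\varepsilon)$.

To compare $F(k^*)$ with $\Gamma_n$, let $h(x,w)$ be the minimum of $k_1^*(x,v)$ over the records $v$ that $w$ completes. Any two such records are compatible, so $k_0^*\le h^0\le h^1\le k_1^*$. Consequently $b(h)\le a(k^*)$ and
\[
\E[\chi^*-A\{Y-h(X,W)\}]^2\le8\eta^{-2}a(k^*)\le K/\sqrt n .
\]
Truncating $h$ to $[-1,1]$ does not increase $b(h)$. By \eqref{eq:id} and $|m_W|\le1$, it does not increase $\sigma(h)$ either. Therefore
\begin{equation}\label{eq:FG}
F(k^*)\ge(\kappa'/\kappa)\Gamma_n-Kn^{-1/4}.
\end{equation}

\subsection{The least favourable law}

For large $n$, define the observed-data law $dP'=(1-\kappa's/\sqrt n)\,dP$, with expectation $\E'$. For $k\in\mathcal K$, the derivative of $u\mapsto F(k^*+uk)$ at zero is
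\[
-\kappa'\E(sAk_Z)+\sqrt n\,\E(Ak_Z)=\sqrt n\,\E'(Ak_Z).
\]
It is nonnegative by optimality. It vanishes for $k=k^*$, since $u$ may then take either sign. Thus
\begin{equation}\label{eq:foc}
\E'(Ak_Z)\ge0\quad(k\in\mathcal K),\qquad \E'(Ak^*_Z)=0 .
\end{equation}
Taking $k_0=k_1=\pm f(x)$ shows that $P'$ has propensity score $e$. For a set $\mathcal E$ of records, let $N(\mathcal E)$ be the set of records compatible with some member of $\mathcal E$. Taking $k_0=f(x)1_{\mathcal E}(v)$ and $k_1=f(x)1_{N(\mathcal E)}(v)$ with $f\ge0$ gives, almost surely,
\[
P'(V\in\mathcal E\mid X,Z=0)\le P'\{V\in N(\mathcal E)\mid X,Z=1\}\quad\text{for all }\mathcal E .
\]
By the finite form of the coupling theorem of \citet{strassen}, these inequalities are equivalent to the existence of a coupling of the two conditional laws that is supported on compatible pairs. Choosing the coupling of least Euclidean norm makes it measurable in $X$.

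Draw $X$ from $P'$ and then draw records $(V^{(0)},V^{(1)})$ from this coupling. Let $W$ be their first common completion in a fixed ordering. Draw $Y_z$ from the conditional law of $Y$ given $(X,V=V^{(z)},Z=z)$ under $P'$. Finally draw $Z$ with success probability $e(X)$, independently of the rest given $X$, and let $R$ be the pattern of $V^{(Z)}$. This law belongs to $\mathcal P$, and its observed-data law is $P'$.

By \eqref{eq:foc}, its ATE is $\tau'=\E'(AY)=\E'\chi^*$. Hence
\begin{equation}\label{eq:shift}
\sqrt n(\tau-\tau')=\sqrt n\,a(k^*)+\kappa'\var(\chi^*)/\varsigma\ge F(k^*)-\kappa'\varepsilon .
\end{equation}

\subsection{The formal proof of Lemma~\ref{lem:lower}}

Consider any subsequence along which $\E s^2\to\zeta^2$, where $0\le\zeta\le1$. Since $s$ is uniformly bounded, a Taylor expansion and the central limit theorem show that the log likelihood ratio of $P'$ to $P$, for $n$ observations, converges under $P$ to $N(-\kappa'^2\zeta^2/2,\kappa'^2\zeta^2)$.

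By honesty, the event $\{L_n>\tau'\}$ has probability at most $\alpha+o(1)$ under $P'$. The Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapters 6 and 15]{vdv} bound its probability under $P$ by $\Phi(\kappa'\zeta-z_{1-\alpha})+o(1)$. Thus, along the whole sequence,
\[
\limsup_n P(L_n>\tau')\le\Phi(\kappa'-z_{1-\alpha})<\beta .
\]
It follows that $M_n\ge\sqrt n(\tau-\tau')$ for large $n$. Combine this with \eqref{eq:FG} and \eqref{eq:shift}, and let $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. \qed

\section{The proof of Lemma~\ref{lem:upper}}

\subsection{A fixed score}

First replace $\hat h$ by a nonrandom score $h$. All remainders below are uniform in $h$ and in the law, because $|\psi_h|\le2/\eta$.

If $e$ is known, put $\tilde\psi=\psi_h$. In the logistic model, let $S=(Z-e)\phi(X)$. Direct differentiation gives $\partial\psi_h/\partial\gamma=-\psi_hS$. Under the stated bounds, $\hat\gamma-\gamma$ equals $\{\E(SS^\T)\}^{-1}$ times the sample mean of $S$, up to $O_p(1/n)$. In this case put
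\[
\tilde\psi=\psi_h-\E(\psi_hS^\T)\{\E(SS^\T)\}^{-1}S .
\]
In both cases $\tilde\psi$ is bounded, has the same mean as $\psi_h$, and satisfies $\sd(\tilde\psi)\le\sd(\psi_h)\le2/\eta$. With $G_n=n_1^{-1/2}\sum_i(\tilde\psi_i-\E\psi_h)$, a Taylor expansion gives
\begin{equation}\label{eq:exp}
\sqrt{n_1}(\hat\tau-\E\psi_h)=G_n+O_p(n^{-1/2}),\qquad \hat\sigma=\sd(\psi_h)+O_p(n^{-1/4}).
\end{equation}
For $u\ge0$, $\delta\ge n^{-1/8}/2$ and either sign,
\begin{equation}\label{eq:tail}
\pr\{\pm G_n>u\,\sd(\psi_h)+\delta\}\le1-\Phi(u+\eta\delta/2)+o(1).
\end{equation}
This follows from Chebyshev's inequality if $\sd(\tilde\psi)\le n^{-1/6}$, and from the Berry--Esseen inequality otherwise. Since $\E\psi_h\le\tau$ under Assumption~\ref{as:1}, \eqref{eq:exp} and \eqref{eq:tail} with $u=z_{1-\alpha}$ prove honesty.

Under Assumption~\ref{as:2}, we also have $\E\psi_h=\tau-b(h)$ and
\begin{equation}\label{eq:sd}
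|\sd(\psi_h)-\sigma(h)|\le\eta^{-1}\{2b(h)\}^{1/2}.
\end{equation}
If $J_n(h)$ is bounded, then
\[
\sqrt n(\tau-\hat L_n)=\sqrt n\,b(h)+z_{1-\alpha}\sigma(h)-G_n+o_p(1).
\]
Apply \eqref{eq:tail} with $u=z_\beta$ and $\delta=\varepsilon/2$. The left side of the last display is then at most $J_n(h)+\varepsilon$ with probability at least $\Phi(z_\beta+\eta\varepsilon/4)-o(1)$, which eventually exceeds $\beta$.

\subsection{The selected score}

Let $\ell=\log(n|\mathcal H_n|)$, and denote pilot quantities by $\tilde b$, $\tilde\sigma$ and $\tilde J_n$. By the Bernstein and Hoeffding inequalities and a union bound, with probability tending to one all $h\in\mathcal H_n$ satisfy
\[
|\tilde b(h)-b(h)|\le K[\{b(h)\ell/n_0\}^{1/2}+\ell/n_0],\qquad |\tilde\sigma^2(h)-\var(\psi_h)|\le K(\ell/n_0)^{1/2}.
\]
Estimating $\gamma$ changes $\tilde\sigma(h)$ by $o_p(1)$, uniformly in $h$. Since $\sqrt n\,\ell/n_0\to0$, these bounds and \eqref{eq:sd} give
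\[
|\tilde J_n(h)-J_n(h)|\le o_p(1)\{1+J_n(h)\}
\]
uniformly on $\mathcal H_n$. As $J_n(0)\le\kappa/\eta$, it follows that $J_n(\hat h)\le\min_{\mathcal H_n}J_n+o_p(1)$. Conditioning on the pilot sample and applying the previous subsection proves both claims. \qed

\section{The proof of Theorem~\ref{thm:pattern}}

\subsection{Preliminaries}

Let $h_{\rm med}(X)$ be the lower conditional median of $h(X,W)$ given $X$. We claim that every score satisfies
\begin{equation}\label{eq:cheeger}
b(h)\ge\nu\,\E|h(X,W)-h_{\rm med}(X)| .
\end{equation}
Fix $x$ and a level $y$. Let $\mathcal F_1$ be the set of patterns of records $v$ with $h^0(x,v)>y$. Let $\mathcal F_0$ be the set of patterns of records with $h^1(x,v)\le y$. These families are cross-intersecting. Otherwise two such records would have disjoint patterns, and hence a common completion $w$, with $y<h(x,w)\le y$.

The event $\{h^0(x,V)\le y<h^1(x,V)\}$ occurs if $h(x,W)>y$ and $R\notin\mathcal F_1$. It also occurs if $h(x,W)\le y$ and $R\notin\mathcal F_0$. By the independence of $R$, its conditional probability is at least
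\[
\mu(\mathcal F_1^c)\,\pr(h>y\mid x)+\mu(\mathcal F_0^c)\,\pr(h\le y\mid x)\ge\nu\min\{\pr(h>y\mid x),\pr(h\le y\mid x)\}.
\]
Integrating over $y$ and then over $x$ proves \eqref{eq:cheeger}.

\subsection{The formal proof of Theorem~\ref{thm:pattern}}

(i) Put $G=(m_W-m_X)/\{e(1-e)\}$. Then $\E(G\mid X)=0$ and $\|G\|_\infty\le4/\eta$. If $G=0$, then $\sigma_W=\sigma_X$ and there is nothing to prove. Otherwise \eqref{eq:nogain} forces $\nu\sigma_X>0$. By the Cauchy--Schwarz inequality, \eqref{eq:id} and \eqref{eq:cheeger},
\begin{align*}
\sigma_X\sigma(h)&\ge\cov\{A(Y-m_X),A(Y-h)\}=\sigma_X^2-\E\{G(h-m_X)\}\\
&=\sigma_X^2-\E\{G(h-h_{\rm med})\}\ge\sigma_X^2-\|G\|_\infty b(h)/\nu .
\end{align*}
Hence
\[
J_n(h)\ge\kappa\sigma_X+b(h)\{\sqrt n-\kappa\|G\|_\infty/(\nu\sigma_X)\}\ge\kappa\sigma_X .
\]
If \eqref{eq:nogain} fails and $\nu>0$, then $0\le\kappa\sigma_X-\Gamma_n\le\kappa\sigma_X\le4\kappa^2/(\eta\sqrt n\,\nu)$. This proves the uniform statement.

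(ii) For a score $h$, let $\theta\in[0,1]$ be half the absolute difference between its values at $(1,\ldots,1)$ and $(-1,\ldots,-1)$. By \eqref{eq:id} and \eqref{eq:cheeger},
\begin{equation}\label{eq:theta}
J_n(h)\ge2\kappa\{1-\rho^2+(\rho-\theta)^2\}^{1/2}+\sqrt n\,\nu\theta .
\end{equation}
To attain this bound, take families $\mathcal F_0,\mathcal F_1$ that attain $\nu$. Since $\nu<1$, both are nonempty, so neither contains the empty pattern. Let $f(w)=1$ if $\{j:w_j=1\}$ contains a member of $\mathcal F_1$, and let $f(w)=-1$ otherwise. Then $f(W)=U$.

If $U=1$ and $R\in\mathcal F_1$, every completion of $V$ has $f=1$. If $U=-1$ and $R\in\mathcal F_0$, every completion has $f=-1$, by cross-intersection. Thus $b(\theta f)\le\theta\nu$, and $h=\theta f$ gives equality in \eqref{eq:theta}. The right side of \eqref{eq:theta} is convex in $\theta$ and is minimized on $[0,1]$ at
\[
\theta=\rho-\xi\{(1-\rho^2)/(1-\xi^2)\}^{1/2}.
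\]
Substitution gives the stated formula. It equals $2\kappa$ exactly when $\xi=\rho$, which is \eqref{eq:nogain} because $\|G\|_\infty=4\rho$. It tends to $\kappa\sigma_W$ as $\xi\to0$. \qed

\section{The proof of Theorem~\ref{thm:logn}}

Let $\mathcal J=\{j:p_j<1/2\}$, and put $\omega_j=\log\{(1-p_j)/p_j\}>0$ for $j\in\mathcal J$. Let $\mu_+$ and $\mu_-$ be the laws of $R\cap\mathcal J$ and $\mathcal J\setminus R$. We first show that
\begin{equation}\label{eq:nu}
\nu=\sum_{r\subseteq\mathcal J}\min\{\mu_+(r),\mu_-(r)\}=\exp(-B/2)\,\E\exp\Bigl(-\tfrac12\Bigl|\sum_{j\in\mathcal J}\epsilon_j\omega_j\Bigr|\Bigr),
\end{equation}
where the $\epsilon_j$ are independent fair signs.

For the lower bound on $\nu$, couple two patterns $R,R'$, each with law $\mu$, as follows. A coordinate outside $\mathcal J$ is recorded with probability at most $1/2$, so we can arrange that it never belongs to both. On $\mathcal J$, use a maximal coupling of $R\cap\mathcal J$ and $\mathcal J\setminus R'$. Then $R$ and $R'$ are disjoint with probability at least the sum in \eqref{eq:nu}. On that event, $R\notin\mathcal F_0$ or $R'\notin\mathcal F_1$, for any cross-intersecting families.

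For the upper bound, let $\mathcal F_1$ consist of the patterns $r$ with $\sum_{j\in r\cap\mathcal J}\omega_j>\frac12\sum_{j\in\mathcal J}\omega_j$. Define $\mathcal F_0$ by the weak inequality. These families are cross-intersecting. For $r\subseteq\mathcal J$,
\[
\log\frac{\mu_+(r)}{\mu_-(r)}=\sum_{j\in r}\omega_j-\sum_{j\in\mathcal J\setminus r}\omega_j,\qquad \{\mu_+(r)\mu_-(r)\}^{1/2}=2^{-|\mathcal J|}\exp(-B/2).
\]
The first identity gives $\mu(\mathcal F_1^c)=\mu_+(\mu_+\le\mu_-)$. After taking complements in $\mathcal J$, it also gives $\mu(\mathcal F_0^c)=\mu_-(\mu_-<\mu_+)$. These two terms add up to the sum in \eqref{eq:nu}. The two identities together give the second equality in \eqref{eq:nu}.

Now $-\log\{4p_j(1-p_j)\}=2\log\cosh(\omega_j/2)$, and the $\omega_j$ are bounded because $p_j\ge p_0$. Hence $\sum_j\omega_j^2\le KB$. Jensen's inequality in \eqref{eq:nu} yields
\[
\exp(-B/2-K\sqrt B)\le\nu\le\exp(-B/2).
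\]
So $\sqrt n\,\nu\to\infty$ in case (i), and $\sqrt n\,\nu\to0$ in case (ii). Theorem~\ref{thm:pattern} and Lemmas~\ref{lem:lower} and~\ref{lem:upper} complete the proof. \qed

\section{The proof of Theorem~\ref{thm:stairs}}

\subsection{Preliminaries}

Let $h=h_n$ satisfy $J_n(h)\le\Gamma_n+1/n$, so that $b(h)\le K/\sqrt n$. For a distribution $t$ on $\mathcal W\cup\{*\}$, let $H^z_t(x)$ be the mean of $h^z(x,V)$ when $V$ has the product law $t^{\otimes d}$. Define
\[
\Delta(t)=\E\{H^1_t(X)-H^0_t(X)\},\qquad D(t,t')=\E|H^1_t(X)-H^1_{t'}(X)| .
\]
The density bound in Assumption~\ref{as:3}(i) gives
\begin{equation}\label{eq:avg}
\E\Delta(g_U)\le Kb(h)\le K/\sqrt n .
\end{equation}

Suppose that $t$ and $t'$ are compatible. Choose a distribution $q$ on $\mathcal W$ with $q(a)\ge\max\{t(a),t'(a)\}$ for all $a\in\mathcal W$. Draw $w$ from $q^{\otimes d}$, and retain each entry $a$ independently with probability $t(a)/q(a)$. The resulting record has law $t^{\otimes d}$. The mean of $h(x,w)$ therefore lies in $[H^0_t(x),H^1_t(x)]$, and likewise in $[H^0_{t'}(x),H^1_{t'}(x)]$. Hence
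\begin{equation}\label{eq:step}
D(t,t')\le\Delta(t)+\Delta(t')\qquad\text{for compatible }t,t'.
\end{equation}

Finally, let $\bar h(x,u)=\E\{h(x,W)\mid U=u\}$. It lies between $H^0_{g_u}(x)$ and $H^1_{g_u}(x)$. Also, $A\{Y-\bar h(X,U)\}$ is the conditional mean of $A\{Y-h(X,W)\}$ given $(X,U,Z,Y)$. Therefore
\begin{equation}\label{eq:jensen}
\Gamma_n+1/n\ge\kappa\sigma(h)\ge\kappa\sigma(\bar h).
\end{equation}

\subsection{The lower bound in part (i)}

We first show that, for a fixed distribution $t$,
\begin{equation}\label{eq:rare}
2\lambda\KL(t\,\|\,g)<1\text{ for some }g\in\mathcal G\quad\text{implies}\quad\Delta(t)\to0 .
\end{equation}
By continuity, there are $\delta>0$ and a neighbourhood $\mathcal N$ of $g$ in $\mathcal G$ such that $\lambda\KL(t\,\|\,g')\le1/2-2\delta$ for $g'\in\mathcal N$. Under $t^{\otimes d}$, the log likelihood ratio of $t^{\otimes d}$ to $g'^{\otimes d}$ has mean at most $\{1/2-2\delta+o(1)\}\log n$ and variance $O(\log n)$, uniformly on $\mathcal N$. By Chebyshev's inequality, the ratio exceeds $n^{1/2-\delta}$ with probability $o(1)$. Since $0\le h^1-h^0\le2$,
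\[
\Delta(t)\le n^{1/2-\delta}\Delta(g')+o(1)\qquad\text{uniformly in }g'\in\mathcal N .
\]
We have $\pr(g_U\in\mathcal N)>0$ because $g$ lies in the support. Averaging over $\mathcal N$ and using \eqref{eq:avg} proves \eqref{eq:rare}.

Now let $g$ and $g'$ be linked. There are compatible $t,t'$ with $2\lambda\KL(t\,\|\,g)<1$ and $2\lambda\KL(t'\,\|\,g')<1$. Mixing each with a small point mass at $*$ preserves these properties, so we may assume that $t(*)>0$ and $t'(*)>0$.

By convexity of $\KL$, \eqref{eq:rare} applies at every point of the segments from $g$ to $t$ and from $t'$ to $g'$. The mass at $*$ is bounded away from zero on both segments. By \eqref{eq:near}, they can be subdivided into finitely many steps between compatible distributions, and the subdivision does not depend on $n$. Summing \eqref{eq:step} over these steps and the step from $t$ to $t'$ gives $D(g,g')\to0$. By the triangle inequality, the same holds for any two points in one class.

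Write $C=C(\lambda)$, and choose a representative $g^{(c)}$ in each class $c$. For every $u$ with $g_u$ in class $c$,
\[
\E|\bar h(X,u)-H^1_{g^{(c)}}(X)|\le\Delta(g_u)+D(g_u,g^{(c)})\to0 .
\]
By dominated convergence, $\bar h(X,U)-H^1_{g^{(C)}}(X)$ tends to zero in probability under the product of the marginal laws of $X$ and $U$. The joint law is fixed and absolutely continuous with respect to this product, and the difference is bounded. So the difference also tends to zero in mean square under the joint law. Since $H^1_{g^{(C)}}(X)$ is a function of $(X,C)$, \eqref{eq:id} gives $\sigma(\bar h)\ge\sigma_C-o(1)$. With \eqref{eq:jensen}, this proves $\liminf_n\Gamma_n\ge\kappa\sigma_C$.

\subsection{The upper bound in part (i), and part (ii)}

If there is one class, use the score $m_X$. Otherwise $\lambda>0$. As $\lambda$ is not critical, some $\lambda'\in(0,\lambda)$ gives the same partition. Choose $\iota$ with $1/(2\lambda)<\iota<1/(2\lambda')$. Then $I(g,g')>\iota$ whenever $g$ and $g'$ lie in different classes.

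Let $t_v$ be the empirical distribution of the $d$ entries of a record $v$. Call $v$ \emph{typical for} a class if $\KL(t_v\,\|\,g)\le\iota$ for some $g$ in that class. If $w$ completes both $v$ and $v'$, then $t_v$ and $t_{v'}$ are dominated on $\mathcal W$ by the empirical distribution of $w$, so they are compatible. By \eqref{eq:I}, $w$ cannot complete records that are typical for two different classes.

Let $\hat c(w)$ be the class of any typical record that $w$ completes, or a fixed class if there is no such record. Consider the score $h_*(x,w)=m_C\{x,\hat c(w)\}$. The method of types \citep[Section 11.2]{cover} gives
\[
\pr\{\KL(t_V\,\|\,g_U)>\iota\}\le(d+1)^{|\mathcal W|+1}\exp(-d\iota)=o(n^{-1/2}).
\]
Outside this event, every completion $w$ of $V$ has $\hat c(w)=C$. Thus $\sqrt n\,b(h_*)\to0$ and $\sigma(h_*)\to\sigma_C$, which completes the proof of (i).

The score $h_*$ depends on $w$ only through its empirical distribution. For (ii), let $\mathcal H_n$ consist of all functions of $x$ and this empirical distribution with values in $n^{-1}\mathbb Z\cap[-1,1]$. Then
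\[
\log|\mathcal H_n|=O\{(d+1)^{|\mathcal W|}\log n\}=o(\sqrt n).
\]
Rounding $m_C$ to this grid affects neither of the two limits above. Lemmas~\ref{lem:lower} and~\ref{lem:upper} now give (ii).

\subsection{Part (iii)}

Inequalities \eqref{eq:avg}--\eqref{eq:jensen} hold for every $d$. Cover $\mathcal G$ by finitely many nonempty, relatively open sets $\mathcal N_i$ of $\ell_1$-diameter at most $p_*/2$. Each has positive probability. Let $H_i(x)$ be the average of $H^1_g(x)$ over the law of $g_U$ conditioned on $\mathcal N_i$.

If $\mathcal N_i$ meets $\mathcal N_j$, then by \eqref{eq:near} every point of one is compatible with every point of the other. This includes the case $i=j$. Averaging \eqref{eq:step} and using \eqref{eq:avg} gives
\[
\E|H_i(X)-H_j(X)|\le K/\sqrt n,\qquad \E|H^1_g(X)-H_i(X)|\le\Delta(g)+K/\sqrt n\quad(g\in\mathcal N_i).
\]
Since $\mathcal G$ is connected, so is the intersection graph of the cover. Hence, whenever $g_u\in\mathcal G$,
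\[
\E|\bar h(X,u)-H_1(X)|\le2\Delta(g_u)+K/\sqrt n .
\]
By \eqref{eq:avg} and absolute continuity, as before, $\bar h(X,U)-H_1(X)\to0$ in mean square. Thus $\sigma(\bar h)\ge\sigma_X-o(1)$. Together with \eqref{eq:jensen} and $\Gamma_n\le\kappa\sigma_X$, this proves (iii). \qed

\end{document}
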